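\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Semi-Random Noise in Clustering with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia, Ma and Tzamos \cite{DMT22} introduced clustering with a semi-random oracle and showed that the guarantees then known for random noise essentially survive. We show that, for efficient algorithms, semi-random noise can be polynomially more expensive than random noise. The separation holds for all polynomial-time algorithms, with unrestricted adaptivity, assuming the planted sparse vector conjecture.

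More specifically, we must find all clusters of size at least $s=n/K$ among $n$ points, and each same-cluster query is handed to an adversary with probability $(1-\delta)/2$. For $s$ between $\sqrt n/\delta$ and $n^{1/2-\epsilon}/\delta^2$, with $K\ge n^\epsilon$, we prove that efficient algorithms need $\Omega(K^4/\delta^4)$ queries, and we match this term up to a constant factor. In one case this gives instances that need $\Omega(n^2/\log^2 n)$ queries, although $n^{3/2+\epsilon}$ suffice if the noise is random and $n^{1+\epsilon}$ suffice if time is unlimited. We also show that high noise is necessary for such a bound. For constant $\delta$, a sum-of-squares algorithm replaces $K^4$ by $K^{3+\epsilon}$, which improves the published bounds even for random noise.
\end{abstract}

\section{Introduction}

In entity resolution and other crowdsourcing tasks, a partition of a data set is learned by asking people whether two items belong together. Every answer has a cost and some answers are wrong. Mazumdar and Saha \cite{MS17} proposed a model of this situation. We use the version of \cite{MPZ23,ZC24}, which specifies the size of the clusters to be found and allows any number of smaller ones.

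\begin{definition}[Clustering with a faulty oracle]
The set $V=[n]$ is partitioned into unknown clusters. A query to a pair of distinct points returns $A_{uv}\in\{\pm1\}$, and the correct answer is $+1$ exactly when $u,v$ share a cluster. Repeating a query does not change its answer. Given $s$, an algorithm \emph{recovers the large clusters} if it outputs a list of true clusters that includes every cluster of size at least $s$. We write $K=n/s$.
\end{definition}

For $k$ nearly balanced clusters one can take $K=O(k)$. Most work assumes that all answers are wrong independently with the same probability. Del Pia, Ma and Tzamos \cite{DMT22} replaced this by a weaker assumption.

\begin{definition}[Semi-random and fully-random models]
Let $p<1/2$ be known and let $\delta=1-2p$. Each pair is corrupted independently with probability $p$, and uncorrupted pairs are answered correctly. In the \emph{semi-random} model, a corrupted pair is answered by a randomized adversary who sees the clustering and all earlier queries and answers. In the \emph{fully-random} model, a corrupted pair is always answered incorrectly.
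\end{definition}

Compared with the fully-random oracle, all that the adversary can do is tell the truth more often. The results of \cite{DMT22} indicate that this is harmless when computation is unlimited, or when $n$ is much larger than the other parameters. We ask whether it is harmless in general.
\begin{quote}
\emph{Can semi-random noise force an efficient algorithm to make many more queries than fully-random noise of the same rate?}
\end{quote}
We show that it can, under a standard hardness conjecture. The effect appears when the large clusters cover a small part of the data.

\begin{definition}
For $1\le L\le K$, a clustering is \emph{$L$-light} if at most $Ls$ points lie in clusters of size greater than $s/2$. A \emph{two-cluster instance} consists of two clusters with sizes in $[s,2s]$ and singletons.
\end{definition}

Every clustering is $K$-light, and two-cluster instances are $4$-light.

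\subsection{Prior work}

Table~\ref{tab} lists the bounds that are closest to ours. We write $\tO$ to hide powers of $\log n$.

\begin{table}[H]\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Model} & \textbf{Query Complexity} & \textbf{Reference} & \textbf{Remark}\\ \hline
Fully-random & $\Omega(nk/\delta^2)$ & \cite{MS17} & $k$ clusters\\
& $\tO(nk/\delta^2+k^4/\delta^4)$ & \cite{PZ21} & Nearly balanced\\
& $\tO(nK/\delta^2+K^4/\delta^4)$ & \cite{MPZ23,ZC24} & Any clustering\\
& $\tO(nL/\delta^2+LK^3/\delta^4)$ & Theorem~\ref{th:random} & $L$-light\\ \hline
Semi-random & $\tO(nk/\delta^2)$ & \cite{DMT22} & Time inefficient\\
& $\tO(nk/\delta^2+k^9/\delta^{12})$ & \cite{DMT22} & $k$ clusters\\
& $\Omega(K^4/\delta^4)$ & Theorem~\ref{th:lower} & Conditional, $L=4$\\
& $O(nK\log n/\delta^2+K^4/\delta^4)$ & Theorem~\ref{th:upper} & Any clustering\\
& $\tO(nL/\delta^2+K^{3+1/t}/\delta^{4t+2})$ & Theorem~\ref{th:sos} & Time $n^{O(t)}$\\ \hline
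\end{tabular}
\caption{Query bounds. Each row has its own condition on cluster sizes.}
\label{tab}
\end{table}

After the work of \cite{MS17,LMT20}, Peng and Zhang \cite{PZ21} obtained the additive term $k^4/\delta^4$ for balanced clusters. Xia and Huang \cite{XH22} made the leading term optimal, and \cite{MPZ23,ZC24} handled arbitrary small clusters. The term $K^4/\delta^4$ is the cost of querying all pairs in a sample of $K^2/\delta^2$ points, the smallest sample on which spectral methods work. Such a sample exists when $s\ge\sqrt n/\delta$, which we call the spectral threshold.

Peng and Zhang suggested that their bound is nearly optimal in polynomial time and asked for a proof from a standard assumption. Their evidence concerns parameters below the spectral threshold, where recovery is believed to be hard even with all pairs queried. Our lower bound applies above the threshold, where efficient recovery is possible and the issue is its cost.

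\subsection{Our contributions}

\paragraph{A lower bound for all efficient algorithms}
Our main result assumes that it is hard to detect a noisy sparse vector planted in a random subspace. The precise statement is Conjecture~\ref{conj}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ for which Conjecture~\ref{conj} implies the following. Fix $\epsilon>0$ and suppose
\begin{equation}\label{eq:window}
\frac{\sqrt n}{\delta}\le s\le \min\Big\{\frac{n^{1/2-\epsilon}}{\delta^2},\,n^{1-\epsilon}\Big\}.
\end{equation}
Let $\alg$ be a randomized, adaptive, polynomial-time algorithm making at most $c_0K^4/\delta^4$ queries. For all large $n$, there are a two-cluster instance and a semi-random adversary on which $\alg$ recovers the large clusters with probability less than $2/3$.
\end{theorem}

\paragraph{A matching algorithm}
Here and below, $c$ is a sufficiently large absolute constant.

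\begin{theorem}\label{th:upper}
Let $s\ge c(\sqrt n/\delta+\log n/\delta^2)$. Under the semi-random model, a polynomial-time algorithm recovers the large clusters with probability $1-1/\mathrm{poly}(n)$ using $O(K^4/\delta^4+nK\log n/\delta^2)$ queries.
\end{theorem}

Under \eqref{eq:window}, the first term dominates whenever $\delta\ge n^{-1/8}$. Where both theorems apply with such $\delta$, the polynomial-time query complexity is therefore $\Theta(K^4/\delta^4)$, with no logarithmic slack.

\paragraph{A separation from the fully-random model}
Under random noise, light clusterings are cheaper.

\begin{theorem}\label{th:random}
Let $s\ge c\sqrt{n\log n}/\delta$. Under the fully-random model, a polynomial-time algorithm that is given $L$ recovers the large clusters of any $L$-light clustering with probability $1-1/\mathrm{poly}(n)$ using $O(LK^3\log^2n/\delta^4+nL\log n/\delta^2)$ queries.
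\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\alpha<1/2$, and let $\delta=n^{-\alpha}$ and $s=c\sqrt{n\log n}/\delta$. The number of queries needed to recover the large clusters of $4$-light clusterings is
\begin{itemize}
\item $\tO(n^{1+2\alpha})$ under semi-random noise with unlimited time;
\item $\tO(n^{3/2+\alpha})$ under fully-random noise in polynomial time;
\item $\Theta(n^2/\log^2n)$ under semi-random noise in polynomial time, assuming Conjecture~\ref{conj}.
\end{itemize}
\end{corollary}

Thus an efficient and robust algorithm must query a $1/\log^2n$ fraction of all pairs, up to a constant. For small $\alpha$, dropping either requirement saves a factor of nearly $\sqrt n$ or more.

\paragraph{An algorithm with fewer queries at moderate noise}
Condition \eqref{eq:window} forces $\delta\le n^{-\epsilon}$. The next theorem shows that the lower bound fails for constant $\delta$.

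\begin{theorem}\label{th:sos}
For every integer $t\ge1$ there are a constant $c_t$ and an algorithm with running time $n^{O(t)}$ such that the following holds. Let $s\ge c_t\sqrt n\log n/\delta^{2t}$. Under the semi-random model, the algorithm recovers the large clusters of any $L$-light clustering with probability $1-1/\mathrm{poly}(n)$ using
\[
O_t\Big(\frac{K^{3+1/t}\log^4n}{\delta^{4t+2}}+\frac{nL\log n}{\delta^2}\Big)
\]
queries. It does not need to know $L$.
\end{theorem}

For constant $\delta$ and $k=o(\sqrt n/\log n)$ nearly balanced clusters, this is $\tO(nk+k^{3+1/t})$. It is within a factor $\tO(k^{1/t})$ of the information theoretical bound $\Omega(nk)$. In particular, the $k^4$ term of \cite{PZ21} is not optimal at constant noise.

\paragraph{What remains open}
Our hard instances contain many singletons, so Theorem~\ref{th:lower} is a statement about $K$ and not about the total number of clusters. Our adversary uses earlier answers, and we do not treat the non-adaptive adversaries that \cite{DMT22} also considers. We do not separate the two models when $L$ is comparable to $K$, and we prove no computational lower bound for $s>\sqrt n/\delta^2$.

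\subsection{Technical overview}

An average-case reduction usually writes down a complete instance of the target problem. Here that is impossible, because a complete instance is solvable by Theorem~\ref{th:upper}. The reduction must be able to answer any $c_0K^4/\delta^4$ queries, chosen adaptively, without being able to answer all of them.

\paragraph{Our Approach}
The planted sparse vector problem gives each point a vector in dimension $d\approx K^2/\delta^2$. The normalized inner product of two such vectors has noise of order one, and it has a bias of order $\delta$ if both points lie in the same planted cluster. These inner products form a matrix of rank $d$, so they are strongly dependent. We remove the dependence online, in three steps.

First, we charge each query to one endpoint, in such a way that $Q$ queries put a load of at most $\sqrt{2Q}$ on any point. If $Q\ll d^2$, each vector is then measured in far fewer than $d$ directions. Second, we add correlated Gaussian noise that cancels the known correlations among those measurements. Third, we deal with a rank-one correlation that remains. It depends on the secret, so the reduction cannot cancel it. We show that its effect on the next answer is governed by a martingale of bounded variance, and is much smaller than $\delta$. Hence every answer is correct with conditional probability at least $1-p$, and a semi-random adversary can produce exactly these answers.

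For Theorem~\ref{th:sos} we query a thin rectangle of pairs, in which a cluster of size $s$ has only about $K^{1/t}$ rows. The inefficient algorithm of \cite{DMT22} searches for sets with no negative cut. We use a convex substitute for this condition, namely that the signed Laplacian is positive semidefinite. A bound on the $2t$-th moment of the noise then shows that every sum-of-squares solution puts almost all its weight on pairs within clusters.

\subsection{Further related work}

Monotone adversaries were studied in \cite{FK01}, and for correlation clustering in \cite{MS10}. With the whole graph available, they can move the community detection threshold by a constant factor \cite{MPW16}, and there is reduction-based evidence that they make detection of a dense subgraph as hard as recovery \cite{BB20}. For planted clique with queries, \cite{MAC20} gives a degree-sampling algorithm, on which Theorem~\ref{th:random} is based, and a reduction for structured non-adaptive queries. The paper \cite{MVW24} proves a lower bound for non-adaptive low-degree algorithms and asks about adaptivity and about reductions.

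We borrow several tools. Splitting a Gaussian sample into two copies is the cloning step of \cite{BBH18}. Bresler and Harbuzova \cite{BH25} use inner products of cloned samples, with a Gram--Schmidt correction, in an offline reduction from spiked covariance to spiked Wigner matrices. The view of a planted vector as an adversarially perturbed spike appears in \cite{dKNS20}. Our semidefinite program has a trace penalty, as does that of \cite{ZC24}, whose adversary may not alter small clusters. Our moment bound is in the spirit of the certificates for unbalanced bicliques in \cite{BKS23}.

\section{Preliminaries and Notation}

Logarithms are natural and $n$ is large. ``With high probability'' means with probability $1-1/\mathrm{poly}(n)$. Let $C(v)$ be the cluster of $v$, and set $n_0=\lceil1000\log n/\delta^2\rceil$.

The \emph{coin} of a pair is $\chi_{uv}=-1$ if the pair is corrupted and $\chi_{uv}=1$ otherwise. The coins are independent with mean $\delta$, and those of unqueried pairs are independent of the past. Set $W_{uv}=\delta-\chi_{uv}$ if $C(u)\ne C(v)$, and $W_{uv}=0$ otherwise. For every adversary,
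\begin{equation}\label{eq:mono}
A_{uv}\ge\chi_{uv}\ \text{ if }C(u)=C(v),\qquad A_{uv}\le-\chi_{uv}=W_{uv}-\delta\ \text{ otherwise}.
\end{equation}

Let $B$ consist of $n_0$ points of a cluster $C$. The \emph{majority test} accepts the points of $B$, and accepts $v\notin B$ if $\sum_{u\in B}A_{uv}>0$. By \eqref{eq:mono}, it decides correctly whether $v\in C$ whenever $\sum_{u\in B}\chi_{uv}>0$. If $B$ is independent of these coins, Hoeffding's inequality bounds the error probability by $n^{-500}$. The following use of this test is standard. Both lemmas of this section are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lm:grow}
Let $T$ contain each point independently with probability $q$, where $qs\ge4n_0$. With high probability:
\begin{enumerate}
\item[(a)] $|T|\le2qn$, clusters of size at least $s$ have at least $0.9qs$ points in $T$, and clusters of size at most $s/2$ have at most $0.7qs$.
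\item[(b)] Given any list of sets of the form $T\cap C$ that includes those with $|C|\ge s$, we can efficiently recover the large clusters of an $L$-light clustering with $2Lnn_0$ more queries.
\end{enumerate}
\end{lemma}

For a symmetric matrix $B$, define the signed Laplacian by $f^\top\Lap(B)f=\sum_{\{u,v\}}B_{uv}(f_u-f_v)^2$. We write $\circ$ for the entrywise product.

\begin{lemma}\label{lm:lap}
Let $G$ be the adjacency matrix of a fixed graph inside one cluster. Suppose the graph is complete on at least $n_0$ points, or complete bipartite with at least $n_0$ points on each side. With probability at least $1-n^{-10}$ over the coins, $\Lap(A\circ G)\succeq0$ whatever the adversary does.
\end{lemma}

We now state the hardness assumption. Under $\D_0$, the vectors $Y_1,\dots,Y_n\in\mathbb R^d$ are independent standard Gaussians. Under $\D_1$, draw a uniform unit vector $\theta$ and independent labels $z_u\in\{0,\pm1\}$ with $\Pr(z_u=1)=\Pr(z_u=-1)=\rho/2$. Then set
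\[
Y_u=x_u\theta+(I-\theta\theta^\top)G_u,\qquad x_u=\frac{z_u}{\sqrt{2\rho}}+\frac{g_u}{\sqrt2},
\]
where $G_u\sim N(0,I_d)$ and $g_u\sim N(0,1)$ are independent. The column span of the matrix with rows $Y_u$ is a random subspace that contains the noisy sparse vector $x$.

\begin{conjecture}[Planted sparse vector]\label{conj}
Fix $\epsilon>0$, and suppose $d\le n/2$, $\rho\le n^{-\epsilon}$ and $\rho d\ge n^{1/2+\epsilon}$. Every randomized polynomial-time test satisfies $\Pr_{\D_1}(\mathrm{accept})-\Pr_{\D_0}(\mathrm{accept})\le1/2+o(1)$.
\end{conjecture}

The threshold $\rho d\approx\sqrt n$ was conjectured by Mao and Wein \cite{MW21}. It is supported by low-degree lower bounds \cite{MW21,dKNS20,Cd22} and statistical query lower bounds \cite{DH23} for testing. Lattice methods pass it when the noise in $x$ is exponentially small \cite{ZSWB22,DK22}, whereas here the noise carries half the variance. Hardness at a smaller noise level, with $x_u$ normalized to variance one, implies our version: mix each $Y_u$ with a fresh Gaussian vector. As usual for such reductions, we allow real arithmetic and Gaussian sampling, and all parameters are efficiently computable functions of $n$.

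\section{Computational lower bound}\label{sec:lower}

Assume \eqref{eq:window} and put
\begin{equation}\label{eq:param}
\rho=\frac3K,\qquad d=\Big\lfloor\Big(\frac{K}{192\,\delta}\Big)^2\Big\rfloor,\qquad \mu=\frac1{4\rho\sqrt d}\ge16\delta .
\end{equation}
Algorithm~\ref{alg:test} turns a clustering algorithm $\alg$ into a test. We may assume that $\alg$ never repeats a query, and that it stops when it reaches its time or query bound.

\begin{algorithm}[H]
\caption{\textsc{Test}$(Y_1,\dots,Y_n)$ (Simulate an oracle for $\alg$)}\label{alg:test}
\begin{algorithmic}
\State Draw independent $Z_u\sim N(0,I_d)$, and set $S_u=(Y_u+Z_u)/\sqrt2$, $R_u=(Y_u-Z_u)/\sqrt2$
\State Give every point an empty list of partners, and start $\alg$
\For{each query of $\alg$}
\State Let $u$ be the endpoint with the shorter list, breaking ties by index
\State Append the other endpoint to the list of $u$, which becomes $v_1,\dots,v_j$
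\State Let $\Gamma=(\ip{R_{v_i}}{R_{v_l}}/d)_{i,l\le j}$
\If{$\|\Gamma\|>2$} \Return ``accept'' \Comment{Overflow}
\EndIf
\State Compute the Cholesky factorization $4I-\Gamma=\Lambda\Lambda^\top$, and draw $h_{u,j}\sim N(0,1)$
\State Compute the value $\xi_{u,j}=\ip{S_u}{R_{v_j}}/\sqrt d+\sum_{i\le j}\Lambda_{ji}h_{u,i}$
\State Answer $+1$ if $\xi_{u,j}>\mu/2$, and $-1$ otherwise
\EndFor
\If{$\alg$ outputs a set $C$ with $|C|\ge s$ and $\|\sum_{u\in C}Y_u\|\ge|C|/(2\sqrt\rho)$} \Return ``accept''
\EndIf
\State \Return ``reject''
\end{algorithmic}
\end{algorithm}

The following guarantee is unconditional, and it implies Theorem~\ref{th:lower}.

\begin{theorem}\label{th:reduction}
Suppose $\alg$ makes at most $d^2/20000$ queries, and recovers the large clusters with probability at least $2/3$ for every two-cluster instance and every semi-random adversary. Then \textsc{Test} accepts with probability $o(1)$ under $\D_0$, and with probability at least $2/3-o(1)$ under $\D_1$.
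\end{theorem}

Under $\D_1$, let $\mathcal C$ be the clustering with clusters $C_\pm=\{u:z_u=\pm1\}$ and all other points singletons. The key step is to show that the simulated answers are legal for $\mathcal C$.

\begin{lemma}\label{lm:valid}
Under $\D_1$, there is a semi-random adversary for $\mathcal C$ such that a run of $\alg$ against it can be coupled with the run inside \textsc{Test} as follows. With probability $1-o(1)$, either \textsc{Test} overflows or the two runs are identical.
\end{lemma}

Under $\D_0$, the answers reveal nothing about the vectors $R_v$, so $\alg$ is unlikely to cause an overflow. Under $\D_1$, Lemma~\ref{lm:valid} leaves two possibilities: an overflow occurs, or $\alg$ faces a legal oracle and is likely to find $C_+$. The test accepts in both cases. The full proofs are in Appendix~\ref{app:lower}.

\section{Computationally efficient algorithms}\label{sec:alg}

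The proofs for this section are in Appendix~\ref{app:alg}.

\subsection{Clustering a fully queried sample}

Suppose all pairs in $U\subseteq V$ have been queried. We consider the following program over symmetric $U\times U$ matrices.
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\ & F(X)=\sum_{u,v\in U}X_{uv}-\lambda\,\tr X\\
\text{s.t. }& X\succeq0,\qquad 0\le X_{uv}\le1,\qquad \Lap(A\circ X)\succeq-n^{-5}I .
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:sdp}
There is an absolute constant $c_1$ such that the following holds. Let $U$ be chosen before any pair inside it is queried, and let $\lambda\in\mathbb Z+\frac12$ satisfy $\lambda\ge c_1\sqrt{|U|}/\delta+4n_0$. With probability $1-O(n^{-9})$, solving \eqref{eq:sdp} yields, in polynomial time, exactly the sets $U\cap C$ with $|U\cap C|>\lambda$.
\end{lemma}

Theorem~\ref{th:upper} follows by applying this lemma to a random sample and then using Lemma~\ref{lm:grow}.

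\subsection{Clustering from a thin rectangle}

Let $\kappa$ be a large absolute constant, and let $\kappa_t$ be large in terms of $\kappa$ and $t$. Set
\[
b=\Big\lceil\frac{\kappa\log n}{\delta^2}\Big\rceil,\quad
r=\Big\lceil\frac{\kappa_tK^{1/t}\log n}{\delta^2}\Big\rceil,\quad
m=\Big\lceil\frac{\kappa_tK\log^2n}{\delta^{4t}}\Big\rceil,\quad
J=\lceil100K\log n\rceil .
\]
A \emph{pseudo-expectation} of degree $4t$ is a linear functional $\pE$ on polynomials of degree at most $4t$, with $\pE1=1$, that is nonnegative on squares. It satisfies $P=0$ if it vanishes on all multiples of $P$ of degree at most $4t$. For disjoint sets $H,T'$, the program $\mathrm{SOS}(H,T')$ asks for a pseudo-expectation in variables $(x_v)_{v\in H}$, $(y_u)_{u\in T'}$ that satisfies
\[
x_v^2=x_v,\qquad y_u^2=y_u,\qquad \sum_vx_v=r,\qquad \sum_uy_u=m,
\]
and for which $\Lap(A\circ Z)\succeq0$. Here $Z_{vu}=Z_{uv}=\pE[x_vy_u]$ for $v\in H$, $u\in T'$, and all other entries of $Z$ are zero. This is a semidefinite program of size $n^{O(t)}$.

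\begin{algorithm}[H]
\caption{\textsc{ThinClustering}$(V,s,\delta,t)$ (Recover the large clusters)}\label{alg:thin}
\begin{algorithmic}
\State Independently put each point in $H$ with probability $2r/s$, in $T$ with probability $2m/s$, or in neither
\State Query $H\times T$ and set $T'=T$
\For{at most $J$ rounds}
\State Solve $\mathrm{SOS}(H,T')$, and leave the loop if it is infeasible
\State Pick $v\in H$ with probability $\pE[x_v]/r$
\State Draw $b$ independent points of $T'$ from the distribution $\pi_v(u)=Z_{vu}/(m\pE[x_v])$
\State Let $U$ be the set of these points that were not drawn in an earlier round
\State Query all pairs in $U$ and apply Lemma~\ref{lm:sdp} with $\lambda=\lfloor b/2\rfloor+1/2$
\If{a set is returned}
\State Extend it by the majority test on $T'\setminus U$, record the result, and remove it from $T'$
\EndIf
\EndFor
\State \Return the clusters obtained from the recorded sets by Lemma~\ref{lm:grow}(b)
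\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:sos}
With high probability, for every $T'\subseteq T$, every solution of $\mathrm{SOS}(H,T')$ satisfies
\[
\sum_{v\in H}\ \sum_{u\in T'\setminus C(v)}Z_{vu}\le\frac{rm}{200}.
\]
\end{lemma}

The total weight on $H\times T'$ is $rm$. So a typical round draws mostly from one cluster and removes that cluster from $T'$. By Lemma~\ref{lm:lap}, the program stays feasible until all large clusters have been removed.

\section{An algorithm with fewer queries under the fully-random model}\label{sec:random}

Under fully-random noise, the expected degree of a point determines the size of its cluster. We can therefore discard the small clusters before solving \eqref{eq:sdp}. A semi-random adversary can defeat this filter by equalizing degrees, and Theorem~\ref{th:lower} shows that it has no efficient robust replacement in the range \eqref{eq:window}. The analysis is in Appendix~\ref{app:random}.

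\begin{algorithm}[H]
\caption{\textsc{FilterClustering}$(V,s,\delta,L)$ (Fully-random model)}\label{alg:filter}
\begin{algorithmic}
\State Let $q=\kappa(L+\log n)/(\delta^2s)$ and $q'=\kappa K\log n/(\delta^2s)$
\State Independently put each point in $H$ with probability $q$, in $T$ with probability $q'$, or in neither
\State Query $H\times T$ and let $U=\{v\in H:\sum_{u\in T}(A_{uv}+\delta)\ge1.6\,\delta q's\}$
\State Query all pairs in $H$ and apply Lemma~\ref{lm:sdp} to $U$ with $\lambda=\lfloor qs/2\rfloor+1/2$
\State Extend each returned set to $H$ by the majority test with its first $n_0$ points
\State \Return the clusters obtained from these sets by Lemma~\ref{lm:grow}(b)
\end{algorithmic}
\end{algorithm}

\appendix

\section{Proofs of Lemma~\ref{lm:grow} and Lemma~\ref{lm:lap}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lm:grow}]
Since $qs\ge4000\log n$, part (a) follows from Chernoff bounds and a union bound over clusters.

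For (b), let $B_C$ be the $n_0$ lowest-numbered points of $T\cap C$, when there are that many. These sets do not depend on the coins. So with high probability, the majority test with $B_C$ is correct for all $C$ and all points. We run it on all of $V$ for each listed set with more than $0.8qs$ points. By (a), this covers every cluster of size at least $s$, and only clusters of size greater than $s/2$. There are at most $2L$ of the latter.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lap}]
By \eqref{eq:mono}, it suffices to show $\Lap(\chi\circ G)\succeq0$. Work on the range of $\Lap(G)$, and for an edge $e=\{u,v\}$ let $w_e=\Lap(G)^{-1/2}(\one_u-\one_v)$. Then $\sum_ew_ew_e^\top=I$. By symmetry all $\|w_e\|^2$ are equal. Taking traces, each is at most the number of vertices divided by the number of edges, and in fact equals $(|V(G)|-1)/|E(G)|\le2/n_0$.

The matrix Hoeffding inequality \cite[Theorem 1.3]{Tro12} states that independent centered symmetric matrices of dimension at most $n$ with $X_e^2\preceq B_e^2$ satisfy
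\[
\Pr\Big(\lambda_{\max}\Big(\sum_eX_e\Big)\ge y\Big)\le n\exp\Big(-\frac{y^2}{8\|\sum_eB_e^2\|}\Big).
\]
Take $X_e=(\delta-\chi_e)w_ew_e^\top$, $B_e=2w_ew_e^\top$ and $y=\delta$. Then $\|\sum_eB_e^2\|\le8/n_0$. Hence $\sum_e\chi_ew_ew_e^\top\succeq0$ except with probability $ne^{-\delta^2n_0/64}\le n^{-10}$.
\end{proof}

\section{Missing proofs in Section~\ref{sec:lower}}\label{app:lower}

Condition \eqref{eq:window} gives $K/\delta\le\sqrt n$, $K/\delta^2\ge n^{1/2+\epsilon}$, $K\ge n^\epsilon$ and $\delta\le n^{-\epsilon}$. By \eqref{eq:param}, for large $n$,
\begin{equation}\label{eq:range}
d\le n/192^2,\qquad \rho\le n^{-\epsilon/2},\qquad \rho d\ge n^{1/2+\epsilon/2}.
\end{equation}

\subsection{The law of the simulated values}

\begin{lemma}\label{lm:load}
After $Q$ queries, every list of partners has length at most $\sqrt{2Q}$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_j$ be the list of $u$. These points are distinct, and when $v_i$ was appended, its own list had length at least $i-1$. Each query adds one entry to one list. So $Q\ge j+\sum_{i\le j}(i-1)\ge j^2/2$.
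\end{proof}

Under $\D_1$, let $a_u=\ip{\theta}{S_u}$ and $a'_u=\ip{\theta}{R_u}$. Each of them equals $z_u/(2\sqrt\rho)$ plus a centered Gaussian of variance $3/4$. So with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\Big|a_u-\frac{z_u}{2\sqrt\rho}\Big|\le2\sqrt{\log n}\quad\text{and}\quad\Big|a'_u-\frac{z_u}{2\sqrt\rho}\Big|\le2\sqrt{\log n}\qquad\text{for all }u.
\end{equation}
For a point $u$ with partners $v_1,v_2,\dots$, define
\[
\beta_i=\frac{a'_{v_i}}{\sqrt d},\qquad \omega_j=4-\sum_{i\le j}\beta_i^2,\qquad M_{u,j}=\frac1{\omega_j}\sum_{i\le j}\beta_i(\xi_{u,i}-a_u\beta_i),\qquad M_{u,0}=0.
\]
Since $\theta$ is a unit vector, $\sum_{i\le j}\beta_i^2\le\|\Gamma\|$. Thus $\omega_j\in[2,4]$ as long as there is no overflow.

Let $\mathcal F$ consist of the internal randomness of $\alg$ and all the vectors $R_v$. Under $\D_1$, it also includes $\theta$, $z$ and all the $a_u$.

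\begin{lemma}\label{lm:law}
Condition on $\mathcal F$ and on all values computed so far. Suppose the next query adds the $j$-th partner of $u$ and does not overflow.
\begin{enumerate}
\item[(a)] Under $\D_0$, the value $\xi_{u,j}$ has law $N(0,4)$.
\item[(b)] Under $\D_1$, it is Gaussian with mean $\beta_j(a_u-M_{u,j-1})$ and variance $4\omega_j/\omega_{j-1}\in[2,4]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b). Let $\Pi=I-\theta\theta^\top$. Given $\theta$, the vectors $\Pi S_u$ and $\Pi R_u$ for $u\in V$ are independent with law $N(0,\Pi)$, and they are independent of $(z,a,a')$. So given $\mathcal F$, the blocks $(\Pi S_u,h_{u,1},h_{u,2},\dots)$ are independent centered Gaussian vectors.

Each value is an affine function of one block, and this function is determined by $\mathcal F$ and the earlier values. By induction on the number of queries, conditioning on the values therefore amounts to conditioning each block on the affine equations observed for it. Hence we may compute the law of $\xi_{u,j}$ as if $v_1,\dots,v_j$ were fixed in advance, conditioning only on $\xi_{u,1},\dots,\xi_{u,j-1}$.

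Appending a partner does not change the earlier rows of the Cholesky factor. So for fixed partners, the vector $(\xi_{u,i})_{i\le j}$ is Gaussian with mean $a_u\beta$ and covariance
\[
(\Gamma-\beta\beta^\top)+(4I-\Gamma)=4I-\beta\beta^\top,\qquad \beta=(\beta_1,\dots,\beta_j).
\]
Let $\beta'=(\beta_1,\dots,\beta_{j-1})$. The covariance of the last coordinate with the others is $-\beta_j\beta'$, and $(4I-\beta'\beta'^\top)^{-1}\beta'=\beta'/\omega_{j-1}$. The Gaussian conditioning formula gives the mean $a_u\beta_j-\beta_jM_{u,j-1}$ and the variance
\[
4-\beta_j^2-\frac{\beta_j^2\|\beta'\|^2}{\omega_{j-1}}=\frac{4\omega_j}{\omega_{j-1}}.
\]
For (a), the vectors $S_u$ are independent standard Gaussians given $\mathcal F$. The same argument applies with mean $0$ and covariance $\Gamma+(4I-\Gamma)=4I$.
\end{proof}

\begin{lemma}\label{lm:mart}
Under $\D_1$, with probability $1-o(1)$, we have $|M_{u,j}|\le3\sqrt{\log n}$ for all $u,j$ for which $\xi_{u,j}$ is computed.
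\end{lemma}

\begin{proof}
Fix $u$ and let $\zeta_j=\xi_{u,j}-\beta_j(a_u-M_{u,j-1})$. Then
\[
\omega_jM_{u,j}=\omega_{j-1}M_{u,j-1}+\beta_j(\zeta_j-\beta_jM_{u,j-1})=\omega_jM_{u,j-1}+\beta_j\zeta_j .
\]
By Lemma~\ref{lm:law}, given the past, the increment $M_{u,j}-M_{u,j-1}=\beta_j\zeta_j/\omega_j$ is a centered Gaussian with variance at most $\beta_j^2$.

Follow this process through the whole run, keeping it constant when other lists grow and after an overflow. Let $M$ be its current value, and let $\Sigma\le2$ be the sum of the conditional variances so far. For every $\gamma$, the process $\exp(\gamma M-\gamma^2\Sigma/2)$ is a nonnegative martingale. Its maximal inequality with $\gamma=\pm y/2$ gives $\Pr(\sup|M|\ge y)\le2e^{-y^2/4}$. Take $y=3\sqrt{\log n}$ and a union bound over $u$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:valid}}

Define an oracle $\mathcal O^*$ that has access to all the hidden variables. If \eqref{eq:good} fails, it answers every query correctly. Otherwise it follows \textsc{Test} until the first query that overflows or has $|M_{u,j-1}|>3\sqrt{\log n}$. It answers that query and all later ones correctly. By \eqref{eq:good} and Lemma~\ref{lm:mart}, with probability $1-o(1)$, either \textsc{Test} overflows or it gives the same answers as $\mathcal O^*$. It remains to realize $\mathcal O^*$ by a semi-random adversary.

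Condition on $\mathcal F$ and the earlier values. They determine whether $\mathcal O^*$ has switched to correct answers at the current query $\{u,v\}$. Suppose it has not. By Lemma~\ref{lm:law}, the current value has variance at most $4$ and mean
\[
\frac{a'_v(a_u-M_{u,j-1})}{\sqrt d}=\mu\,(z_v+e_1)(z_u+e_2),\qquad |e_1|,|e_2|\le10\sqrt{\rho\log n}=o(1).
\]
The points share a cluster of $\mathcal C$ exactly when $z_uz_v=1$. In that case the mean is at least $3\mu/4$, and otherwise it is at most $\mu/4$. Let $\Phi$ be the standard normal distribution function. The answer is correct with probability at least
\[
\Phi(\mu/8)\ge\Phi(2\delta)\ge\frac{1+\delta}2=1-p,
\]
where we used $\Phi(x)\ge1/2+x/4$ on $[0,1]$.

Let $\tau$ be the sequence of queries and answers so far, including the current query. Let $p'(\mathcal C,\tau)$ be the probability that $\mathcal O^*$ now errs, given $\mathcal C$ and $\tau$. Averaging the bound above gives $p'(\mathcal C,\tau)\le p$. The algorithm and the oracle start with independent randomness and interact only through $\tau$. So their randomness remains independent given $(\mathcal C,\tau)$, and conditioning also on the randomness of $\alg$ does not change $p'$.

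Our adversary, when handed a corrupted pair, answers incorrectly with probability $p'(\mathcal C,\tau)/p$. The resulting oracle errs with conditional probability exactly $p'(\mathcal C,\tau)$. By induction on the queries, the joint law of $\mathcal C$, the randomness of $\alg$ and the transcript is the same as with $\mathcal O^*$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{th:reduction} and Theorem~\ref{th:lower}}

We first consider $\D_0$. By Lemma~\ref{lm:law}(a), the run can be generated as follows. Run $\alg$ to the end on independent $N(0,4)$ values that are independent of the vectors $R_v$. Then truncate the run at the first overflow. The untruncated lists are independent of the $R_v$, and have length at most $d/100$ by Lemma~\ref{lm:load}.

A $j\times d$ standard Gaussian matrix has norm above $\sqrt d+\sqrt j+y$ with probability at most $e^{-y^2/2}$ \cite{DS01}. With $y=0.3\sqrt d$, all final Gram matrices have norm at most $1.4^2<2$, except with probability $ne^{-0.045d}=o(1)$. Earlier Gram matrices are principal submatrices of these. So an overflow has probability $o(1)$.

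Next, a fixed set $C$ of size $\ell$ satisfies $\|\sum_{u\in C}Y_u\|\le\sqrt\ell\,(\sqrt d+2\sqrt{\ell\log n})$ except with probability $n^{-2\ell}$. With probability $1-o(1)$, this holds for all nonempty sets. For $\ell\ge s=\rho n/3$, the bound divided by $\ell$ is at most
\[
\sqrt{\frac{3d}{\rho n}}+2\sqrt{\log n}<\frac1{2\sqrt\rho},
\]
by \eqref{eq:range}. Thus \textsc{Test} accepts with probability $o(1)$.

Now consider $\D_1$. The sizes of $C_\pm$ are binomial with mean $3s/2$, so $\mathcal C$ is a two-cluster instance with probability $1-o(1)$. Against the adversary of Lemma~\ref{lm:valid}, the output of $\alg$ therefore contains $C_+$ with probability at least $2/3-o(1)$. By the coupling, with probability at least $2/3-o(1)$, either \textsc{Test} overflows or it receives $C_+$. In the second case, \eqref{eq:good} gives
\[
\Big\|\sum_{u\in C_+}Y_u\Big\|\ge\sum_{u\in C_+}\frac{a_u+a'_u}{\sqrt2}\ge|C_+|\Big(\frac1{\sqrt{2\rho}}-2\sqrt{2\log n}\Big)\ge\frac{|C_+|}{2\sqrt\rho}.
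\]
So \textsc{Test} accepts in both cases. This proves Theorem~\ref{th:reduction}.

For Theorem~\ref{th:lower}, take $c_0=1/(40000\cdot192^4)$, so that $c_0K^4/\delta^4\le d^2/20000$ for large $n$. If $\alg$ runs in polynomial time, so does \textsc{Test}. If $\alg$ met the hypothesis of Theorem~\ref{th:reduction} for infinitely many $n$, the test would have advantage $2/3-o(1)$ along those $n$. By \eqref{eq:range}, this contradicts Conjecture~\ref{conj}. \hfill$\square$

\section{Missing proofs in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lm:sdp}}

If $|U|<\lambda$, we return nothing. So assume $n\ge|U|>\lambda\ge4n_0$, which implies $\delta\ge1/n$. In this proof, ``cluster'' means the intersection of a cluster with $U$, and $W$ is restricted to $U$. Call a cluster \emph{big} if it has at least $n_0$ points. With probability $1-O(n^{-9})$, the following events hold.
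\begin{enumerate}
\item[(i)] $\|W\|\le\delta\lambda/8$. Indeed, a symmetric matrix with independent, centered, bounded entries has norm $O(\sqrt{|U|})$ except with probability $4e^{-|U|}$ \cite[Corollary 4.4.8]{Ver18}, and $c_1$ is large.
\item[(ii)] $|\sum_{u\in C}W_{uv}|\le\delta|C|/6$ for every big $C$ and every $v$. By Hoeffding's inequality, each case fails with probability at most $2e^{-\delta^2n_0/72}\le2n^{-13}$.
\item[(iii)] $X^*=\sum_{|C|>\lambda}\one_C\one_C^\top$ is feasible. This follows from Lemma~\ref{lm:lap}.
\end{enumerate}

Let $X$ be feasible and write $X_{uv}=\ip{g_u}{g_v}$. Let $\bar g_C$ be the average of $g_u$ over $C$ if $C$ is big, and $0$ otherwise. Define
\[
e_u=g_u-\bar g_{C(u)},\qquad E=\sum_u\|e_u\|^2,\qquad \Psi=\sum_{(u,v):\,C(u)\ne C(v)}X_{uv}.
\]

We first bound $\Psi$. Apply the Laplacian constraint to each $\one_C$ and sum over $C$. This gives $\sum_{C(u)\ne C(v)}A_{uv}X_{uv}\ge-n^{-4}$. Since $X$ is entrywise nonnegative, \eqref{eq:mono} yields $\delta\Psi\le\sum_{u,v}W_{uv}X_{uv}+n^{-4}$. For $u\in C$ and $v\in D\ne C$,
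\[
X_{uv}=\ip{\bar g_C}{g_v}+\ip{g_u}{\bar g_D}-\ip{\bar g_C}{\bar g_D}+\ip{e_u}{e_v}.
\]
Each of the first three inner products is either zero or an average of entries of $X$ in $C\times D$, and so is nonnegative. Multiply by $W_{uv}$ and sum over $C\times D$. By (ii), each of these three terms contributes at most $(\delta/6)\sum_{C\times D}X_{uv}$ in absolute value. The fourth term, summed over all pairs, contributes at most $\|W\|E$. Hence $\delta\Psi\le\delta\Psi/2+\|W\|E+n^{-4}$, and (i) gives
\begin{equation}\label{eq:cross}
\Psi\le\lambda E/4+2n^{-3}.
\end{equation}

Next we bound the objective. The diagonal block of a big cluster contributes exactly
\[
|C|(|C|-\lambda)\|\bar g_C\|^2-\lambda\sum_{u\in C}\|e_u\|^2 .
\]
By Cauchy--Schwarz, the block of any other cluster contributes at most $(|C|-\lambda)\sum_{u\in C}\|e_u\|^2$, and here $|C|\le\lambda/4$. Together with \eqref{eq:cross},
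\[
F(X)\le\sum_{C\text{ big}}|C|(|C|-\lambda)\|\bar g_C\|^2-\frac{\lambda E}2+2n^{-3}.
\]
We have $F(X^*)=\sum_{|C|>\lambda}|C|(|C|-\lambda)$, $\|\bar g_C\|\le1$ and $||C|-\lambda|\ge1/2$. So if $F(X)\ge F(X^*)-n^{-3}$, then
\[
\sum_{|C|>\lambda}(1-\|\bar g_C\|^2)+\sum_{|C|<\lambda}\|\bar g_C\|^2+\lambda E\le6n^{-3}.
\]
With \eqref{eq:cross}, this shows that every entry of $X$ is within $o(1)$ of the entry of $X^*$. Rounding gives $X^*$.

Finally, the feasible region contains a ball of inverse-polynomial radius around the matrix with diagonal entries $1/2$ and other entries $n^{-6}/4$. So the ellipsoid method finds a feasible $X$ within $n^{-3}$ of the optimum in polynomial time. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:upper}}

Sample $T$ at rate $q=\kappa(K+\log n)/(\delta^2s)$, where $\kappa$ is a large constant. The assumption on $s$ gives $q\le1$. By Lemma~\ref{lm:grow}(a), $|T|\le2Kqs$, so $\sqrt{|T|}/\delta\le qs\sqrt{2/\kappa}$. Thus Lemma~\ref{lm:sdp} applies to $T$ with $\lambda=\lfloor qs/2\rfloor+1/2$, and its output includes $T\cap C$ whenever $|C|\ge s$. Lemma~\ref{lm:grow}(b) with $L=K$ finishes the recovery.

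The number of queries is $O(K^2(K+\log n)^2/\delta^4+nK\log n/\delta^2)$. Since $\log n/\delta^2\le s=n/K$, the term $K^2\log^2n/\delta^4$ is absorbed by the last one. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:sos}}

Fix $H$ and $T$ with $|T|\le4mK$, which holds with high probability. For a tuple $I=(v_1,\dots,v_{2t})\in H^{2t}$, let
\[
x_I=\prod_{i}x_{v_i},\qquad \phi_I=\sum_{u\in T}\prod_iW_{v_iu}.
\]
Call $I$ \emph{repeated} if each of its indices occurs at least twice. We always have $|\phi_I|\le4^t|T|$. If $I$ is not repeated, the summands of $\phi_I$ are independent, centered, and bounded by $4^t$. By Hoeffding's inequality and a union bound, with high probability $|\phi_I|=O_t(\sqrt{|T|\log n})$ for all such $I$. This event does not depend on $T'$, and we assume it from now on.

Let $\pE$ be a solution. A monomial of degree at most $2t$ has the same pseudo-expectation as its square. So $\pE x_I\ge0$ and $Z_{vu}\ge0$. Also $\sum_I\pE x_I=r^{2t}$. A repeated tuple has $j\le t$ distinct indices, and the sum of $\pE x_I$ over the tuples with a given pattern of equalities is at most $\pE(\sum_vx_v)^j\le r^t$. There are $O_t(1)$ patterns. Writing $P_u=\sum_{v\in H}W_{vu}x_v$, we obtain
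\[
\pE\sum_{u\in T}P_u^{2t}=\sum_I\phi_I\,\pE x_I\le O_t\Big(mKr^t+r^{2t}\sqrt{mK\log n}\Big).
\]
Let $\gamma=\delta r/400$. We have $r^t\ge\kappa_t^tK/\delta^{2t}$ and $m\ge\kappa_tK\log n/\delta^{4t}$. So for $\kappa_t$ large, the right side is at most $\gamma^{2t}m$.

The polynomial $f(w)=\gamma+\gamma^{1-2t}w^{2t}-w$ is nonnegative on $\mathbb R$, and hence is a sum of squares. Modulo $y_u^2=y_u$,
\[
\gamma y_u+\gamma^{1-2t}P_u^{2t}-y_uP_u=y_u^2f(P_u)+\gamma^{1-2t}(1-y_u)^2P_u^{2t},
\]
which is a sum of squares of degree at most $2t+2\le4t$. Therefore
\[
\sum_{v\in H,\,u\in T'}W_{vu}Z_{vu}=\pE\sum_{u\in T'}y_uP_u\le\gamma m+\gamma^{1-2t}\,\pE\sum_{u\in T}P_u^{2t}\le2\gamma m=\frac{\delta rm}{200}.
\]
Summing the Laplacian constraint over the cluster indicators gives $\sum_{v\in H}\sum_{u\in T'\setminus C(v)}A_{vu}Z_{vu}\ge0$. By \eqref{eq:mono}, $\delta$ times the sum in the lemma is at most $\sum_{v,u}W_{vu}Z_{vu}$, and the lemma follows. \hfill$\square$

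\subsection{Proof of Theorem~\ref{th:sos}}

For $c_t$ large we have $r\le m\le s/4$, so the sampling is well defined. By Lemma~\ref{lm:grow}(a), with high probability $|H|\le4rK$, $|T|\le4mK$, and each cluster $C$ of size at least $s$ has at least $r$ points in $H$ and $m$ points in $T$. Apply Lemma~\ref{lm:lap} to the first $r$ points of $H\cap C$ and the first $m$ points of $T\cap C$. Evaluation at the indicator vectors of these two sets is then a solution of $\mathrm{SOS}(H,T')$ as long as $T\cap C\subseteq T'$.

We next show that every recorded set has the form $T\cap C$. Suppose this holds for the earlier rounds. Before the current round, a point of $U$ has been queried only against $H$ and against the sets used in earlier majority tests. Those sets have left $T'$. So all pairs between $U$ and $T'$ are unqueried. For $\kappa$ large, $\lambda=\lfloor b/2\rfloor+1/2$ meets the condition of Lemma~\ref{lm:sdp}, because $|U|\le b$. Hence at most one set is returned, it has the form $U\cap C$, and the majority test extends it to $T\cap C$. The failure probability over all rounds is $O(Jn^{-9})$.

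Now consider a round in which the program is feasible. We have $\sum_uZ_{vu}=m\pE x_v$ and $\pE x_v-Z_{vu}=\pE[x_v^2(1-y_u)^2]\ge0$. So $\pi_v$ is a probability distribution with $\pi_v(u)\le1/m$. Call a draw \emph{bad} if it lies outside $C(v)$, or if it repeats an earlier draw from this or any previous round. The first event has probability at most $1/200$ by Lemma~\ref{lm:sos}. The second has probability at most $Jb/m\le1/200$. By Markov's inequality, with probability at least $0.95$, at most $b/4$ draws are bad and $\pi_v(C(v))\ge1/2$. In that case $|U\cap C(v)|\ge3b/4>\lambda$ and $|T'\cap C(v)|\ge m/2$, so the round removes at least $m/2$ points.

This can happen at most $8K$ times. By a Chernoff bound, with high probability the program becomes infeasible within $J$ rounds. By the first paragraph, $T\cap C$ has then been recorded for every $C$ of size at least $s$, and Lemma~\ref{lm:grow}(b) applies.

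The number of queries is at most
\[
|H||T|+J(b^2+n_0|T|)+2Lnn_0=O_t\Big(\frac{K^{3+1/t}\log^3n+K^3\log^4n}{\delta^{4t+2}}+\frac{nL\log n}{\delta^2}\Big).
\]
In time $n^{O(t)}$, the ellipsoid method either correctly reports that $\mathrm{SOS}(H,T')$ is infeasible, or returns a functional that violates the constraints by at most $2^{-n}$. Each inequality above combines $n^{O(t)}$ constraints with coefficients of size $n^{O(t)}$. After setting negative sampling weights to zero and normalizing, the probabilities in a round therefore change by an exponentially small amount, which does not affect the proof. \hfill$\square$

\section{Missing proofs in Section~\ref{sec:random}}\label{app:random}

\subsection{Proof of Theorem~\ref{th:random}}

We have $q\le2q'$ and $q'\le\kappa/c^2$, so the sampling is well defined. Under fully-random noise, for $v\in H$, the sum $\sum_{u\in T}(A_{uv}+\delta)$ has independent terms and mean $2\delta|T\cap C(v)|$. By Lemma~\ref{lm:grow}(a), this mean is at least $1.8\,\delta q's$ if $|C(v)|\ge s$, and at most $1.4\,\delta q's$ if $|C(v)|\le s/2$. Since $|T|\le2q'n$, a deviation of $0.2\,\delta q's$ has probability at most
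\[
2\exp(-0.01\,\delta^2q's^2/n)=2n^{-\kappa/100}.
\]
So with high probability, $U$ contains $H\cap C$ whenever $|C|\ge s$, and it meets no cluster of size at most $s/2$.

By lightness and a Chernoff bound, $|U|\le2Lqs$. Hence $\sqrt{|U|}/\delta\le qs\sqrt{2/\kappa}$. No pair inside $H$ is queried before $U$ is chosen, so Lemma~\ref{lm:sdp} applies. Its output includes $U\cap C$ for every $C$ of size at least $s$. The sets $U\cap C$ are independent of the coins inside $H$, so the majority tests extend them to $H\cap C$. Lemma~\ref{lm:grow}(b), applied to $H$, finishes the recovery. The number of queries is at most
\[
|H|(|H|+|T|)+2Lnn_0=O\Big(\frac{K^3(L+\log n)\log n}{\delta^4}+\frac{nL\log n}{\delta^2}\Big).
\]
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Here $K/\delta=\sqrt{n/\log n}\,/c$ and $L=4$.

For the first item, sample $T$ at rate $4n_0/s$ and query all its pairs. By \cite[Theorem 4]{DMT22}, the inefficient procedure \textsc{FindBigClusters} returns, with high probability, exactly the sets $T\cap C$ of size at least $320\log n/\delta^2$. Lemma~\ref{lm:grow} then recovers the large clusters. In total this takes $O(K^2n_0^2+nn_0)=O(n\log n/\delta^2)$ queries.

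The second item is Theorem~\ref{th:random}, since $K^3/\delta^4=\tO(n^{3/2+\alpha})$ and $1+2\alpha<3/2+\alpha$.

For the third item, \eqref{eq:window} holds for any $\epsilon<\min\{\alpha,1/2-\alpha\}$, and $K^4/\delta^4=\Theta(n^2/\log^2n)$. Theorem~\ref{th:lower} gives the lower bound. Theorem~\ref{th:upper} gives the upper bound, because $nK\log n/\delta^2=\tO(n^{3/2+\alpha})$. \hfill$\square$

\end{document}
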